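# Probabilistic Bisection Achieves Capacity on Every Convex Class of Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A label that is flipped with probability $p$ carries at most $I_p$ nats, the capacity of the binary symmetric channel. Learning a decision boundary to accuracy $\varepsilon$ therefore takes at least about $H(\varepsilon)/I_p$ label queries, where $H$ is the metric entropy of the class. The probabilistic bisection algorithm (PBA) meets this limit for a single threshold. We show that PBA, run on suitably chosen vertical lines, meets it for every convex class of boundaries, up to one logarithm in the accuracy. For any $\gamma>0$, expected $L_1$ error $\varepsilon$ is reached with $(1+\gamma)H(c\varepsilon/\ln(2/\varepsilon))/I_p$ queries, where $c$ depends only on $p$ and $\gamma$. We also show that this logarithm is necessary, up to a $\ln\ln$ factor. The proof combines a capacity bound for the posterior error of PBA with an entropy inequality for harmonic sums of random boundaries.

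## 1. Introduction

Binary search is optimal because **every query removes a full bit of uncertainty about the target**. The probabilistic bisection algorithm (PBA, Horstein, 1963) keeps this property under noise: it queries the posterior median and gathers information at the Shannon capacity of the labels (Shayevitz & Feder, 2011). Its expected error decays exponentially, both for a random root (Waeber et al., 2013) and for a fixed one (Wang et al., 2026).

In higher dimensions the target is a function $g$, and a query $(x,t)$ asks whether $t\ge g(x)$. If arbitrary yes/no questions were allowed, metric entropy would determine how many are needed (Kulkarni et al., 1993). Label queries are much weaker. Two boundaries may differ only on a small unknown set of vertical lines, and then almost every label is uninformative.

Earlier work has followed three routes.

1. **Particular classes.** Castro & Nowak (2008), Locatelli et al. (2018) and Wang et al. (2026) search along a grid of vertical lines and interpolate. This is optimal up to logarithms for Hölder boundaries. Wang et al. (2026) also obtain an exponential rate for linear boundaries, with an unspecified exponent.
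2. **General classes with an extra parameter.** These bounds involve a splitting index (Dasgupta, 2005), a coherence parameter (Nowak, 2011) or a star number (Hanneke & Yang, 2015).
3. **Exact function values.** For convex classes, Ullrich (2025) proved that $n$ exact values give a uniform error at most $n+1$ times that of the best $n$-bit code. Krieg & Ullrich (2026) survey related bounds.

None of these results says whether noisy labels can be used at capacity on a general class of boundaries.

We prove that **convexity of the class is enough**. At a logarithmic cost in accuracy, label queries are as informative as arbitrary questions sent through the same noise, with leading constant one. No smoothness is assumed, and no constant depends on the domain or its dimension. For classes with slowly growing entropy, such as analytic boundaries, this gives the exact asymptotic query complexity.

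Section 2 states the theorem and proves its two main ingredients. Section 3 gives consequences and shows that the logarithm cannot be dropped. Section 4 discusses what remains open, and Appendix A completes the proofs.

## 2. Query Complexity of Convex Classes

### 2.1. Setup

Let $(\mathcal X,\mu)$ be a probability space and let $\|\cdot\|$ be the $L_1(\mu)$ norm. Let $\mathcal G$ be a nonempty class of measurable functions $g:\mathcal X\to[0,1]$. A query $(x,t)$ returns $\mathbb 1_{t\ge g(x)}$, flipped independently with a known probability $p\in(0,1/2)$. We allow any real $t$, since the learner can simulate the response when $t\notin[0,1]$. The case $\mathcal X=[0,1]^{d-1}$ is the model of Wang et al. (2026).

The class is *convex* if it is closed under convex combinations. Its members need not be convex functions. The *metric entropy* $H(\varepsilon)$ is the natural logarithm of the least number of closed balls of radius $\varepsilon$ that cover $\mathcal G$. We assume that it is finite for every $\varepsilon>0$.

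A learner may randomize and adapt. It stops after $\tau$ queries and returns $\widehat g$. The *query complexity* and the *capacity* are

$$N(\varepsilon):=\inf\Big\{\sup_{g\in\mathcal G}\mathbb E_g\tau:\ \sup_{g\in\mathcal G}\mathbb E_g\|\widehat g-g\|\le\varepsilon\Big\},\qquad I_p:=\ln2+p\ln p+(1-p)\ln(1-p),$$

where the infimum is over learners.

**PBA with a general prior.** Suppose that a root $Z$ has a continuous distribution function $F$ and that $\mathbb E|Z|<\infty$. We work in the coordinate $V=F(Z)$, which is uniform on $[0,1]$.

Start from the density $f_0=1$. Let $P_n$ be the distribution function of $f_n$, and let $v_n$ be its median. PBA queries $X_{n+1}=\min\{x:F(x)=v_n\}$. The response $Y_{n+1}$ is a noisy version of $\mathbb 1_{X_{n+1}\ge Z}$, which almost surely equals $\mathbb 1_{v_n\ge V}$. To obtain $f_{n+1}$, PBA multiplies $f_n$ by $W^-_{n+1}$ on $[0,v_n]$ and by $W^+_{n+1}$ on $(v_n,1]$, where

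$$(W_{n+1}^-,W_{n+1}^+)=\begin{cases}(2(1-p),\,2p),&Y_{n+1}=1,\\(2p,\,2(1-p)),&Y_{n+1}=0.\end{cases}$$

Thus $f_n$ is the posterior density of $V$. Since every query is a posterior median, the responses are independent fair bits. With $\phi(u):=\min(u,1-u)$, the *posterior error* is

$$D_n:=\mathbb E\big(|Z-X_{n+1}|\ \big|\ Y_1,\dots,Y_n\big)=\int_{\mathbb R}\phi\big(P_n(F(x))\big)\,dx.\tag{1}$$

### 2.2. Learning at Capacity

Below, $C$ denotes a universal constant whose value may change. The proof of the following theorem is completed in Subsection A.1.

**Theorem 1** (Capacity Theorem for Label Queries). *For every $p\in(0,1/2)$ and $\gamma\in(0,1)$ there is $c=c(p,\gamma)>0$ such that, for every convex class $\mathcal G$ and every $\varepsilon\in(0,1)$,*

$$\frac{(1-\gamma)H(2\varepsilon/\gamma)-\ln 2}{I_p}\ \le\ N(\varepsilon)\ \le\ \frac{1+\gamma}{I_p}\,H\!\left(\frac{c\,\varepsilon}{\ln(2/\varepsilon)}\right).$$

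*The upper bound is attained by a learner that runs PBA on vertical lines. For each $g\in\mathcal G$, the probability that this learner uses more queries than the upper bound is at most $\gamma$.*

*Remark 1* (Fixed Boundaries and Fixed Budgets). The guarantee holds for every fixed boundary, and priors are only a device for building the learner. If the upper bound is imposed as a hard budget, the error is at most $\varepsilon/\gamma$ with probability at least $1-2\gamma$.

**Key Challenges and Contributions.** The lower bound is Fano's inequality. The upper bound has to overcome two obstacles.

First, the error on a line may come from a rare but large deviation of $g(x)$. Such a deviation has little entropy, yet it takes queries to exclude. The chain rule for the entropy of $g$ therefore does not control the cost. **We charge the cost to the entropy of a different random member of $\mathcal G$, in which rare deviations have become typical.**

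Second, each line search must have small expected error, so it must also exclude distant values of the root. A separate verification phase would spoil the leading constant. **We show that PBA verifies the coarse position of the root while it refines the estimate, with no loss of rate.**

### 2.3. Analysis of Query Behaviors

The first proposition concerns a single line. Its constant does not depend on the prior.

**Proposition 1.** *For every $\gamma\in(0,1)$ there is $K=K(p,\gamma)$ such that, for every continuous prior with a finite mean and every $n\ge0$,*

$$\mathbb P\big(D_n>D_0\,e^{-(1-\gamma)I_pn}\big)\le Ke^{-n/K}.$$

The second proposition concerns all lines together. Let $\mathcal G$ be convex. Fix $\delta\in(0,1)$ and a finitely supported prior $\pi$ on $\mathcal G$, and put

$$M:=\lceil1/\delta\rceil,\qquad\Lambda:=\sum_{a=1}^M\frac1a,\qquad h:=H(\delta/\Lambda).$$

Draw $g_1,\dots,g_M$ independently from $\pi$ and form the *harmonic sum*

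$$\Phi:=\sum_{a=1}^M\frac{g_a}{a}.$$

By convexity, $\Phi/\Lambda\in\mathcal G$. Hence there is a random function $\Psi$, determined by $\Phi$, that takes at most $e^h$ values and satisfies $\|\Phi-\Psi\|\le\delta$. We define the *target precision* on the line $x$ by

$$\lambda(x):=\delta+\mathbb E|\Phi(x)-\Psi(x)|,\qquad\text{so that}\quad\|\lambda\|\le2\delta.\tag{2}$$

**Proposition 2.** *Fix $x_1,\dots,x_m\in\mathcal X$ and let $g\sim\pi$. Let $\mathcal D_0,\dots,\mathcal D_m$ be data jointly distributed with $g$, with $\mathcal D_0$ empty. Suppose that $\mathcal D_i$ determines $\mathcal D_{i-1}$ and an estimate $y_i$ with $\mathbb E|y_i-g(x_i)|\le\lambda(x_i)$. Put*

$$\sigma_i:=\mathbb E\big|g(x_i)-\mathbb E(g(x_i)\mid\mathcal D_{i-1})\big|.$$

*Then, for a universal constant $C_0>0$,*

$$\sum_{i=1}^m\ln\frac{\sigma_i}{\lambda(x_i)}\le h+C_0m.$$

**Implications.** The two propositions lead to the following learner, in which $A$ is a large constant.

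> **Algorithm 1** (PBA for a convex class with prior $\pi$). For $i=1,2,\dots$:
>
> 1. Let $\widehat g_{i-1}$ be the posterior mean of $g$ given all data from the first $i-1$ lines. Put $s_i(x)=\mathbb E|g(x)-\widehat g_{i-1}(x)|$, averaging over $g$ and the data with those lines held fixed.
> 2. Let $B_i=\{x:s_i(x)>A\lambda(x)\}$. If $\mu(B_i)\le\delta$, return $\widehat g_{i-1}$. Otherwise draw $x_i$ from $\mu$ conditioned on $B_i$, and put $\sigma_i=s_i(x_i)$.
> 3. Draw $\zeta_i$ uniformly from $[-\sigma_i,\sigma_i]$, and let $Z_i=g(x_i)-\widehat g_{i-1}(x_i)+\zeta_i$.
> 4. Run PBA for the root $Z_i$ until $D_n\le\lambda(x_i)$. The prior is the law of $Z_i$ given $x_1,\dots,x_i$. A PBA query $X$ is carried out as the label query $(x_i,\ \widehat g_{i-1}(x_i)+X-\zeta_i)$.

The data from line $i$ consist of $\zeta_i$ and the responses. By Proposition 1, the line costs about $\ln(\sigma_i/\lambda(x_i))/I_p$ queries. By Proposition 2, these costs add up to about $h/I_p+O(m)$. Each logarithm exceeds $\ln A$, so the same proposition makes the number $m$ of lines a small fraction of $h$.

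**Proof Sketch.** Wang et al. (2026) emphasize that PBA queries oscillate around the root. Proposition 1 uses the resulting balance of the responses. Once the queries have left a region for good, its posterior mass decays at the rate $-\frac12\ln(4p(1-p))$, and this rate is at least $I_p$. For Proposition 2, we run the same experiment independently on $g_1,\dots,g_M$ and estimate the entropy of $(\Phi(x_1),\dots,\Phi(x_m))$ in two ways.

*Remark 2* (Motivation of $\Phi$). Harmonic weights imitate the series representation of a Cauchy variable (LePage et al., 1981). The spread of such a sum is set by the mean absolute deviation of a summand, however rare the deviations are. The total weight $\Lambda$ is the logarithm in Theorem 1. Selecting poorly predicted points in sequence, and then forming convex combinations to bound entropy, is also the plan of Ullrich (2025), who uses equal weights. Li & Siegel (2024) bound products of greedy errors by entropy.

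**Proof of Proposition 1.**

Write $I=I_p$. Steps 1 and 2 adapt arguments of Waeber et al. (2013) and Shayevitz & Feder (2011). Step 3 passes from the location of the median to the posterior error.

**Step 1: Contraction of the tails.** The update rule gives

$$\phi(P_j(u))\le\begin{cases}W_j^-\,\phi(P_{j-1}(u)),&u\le v_{j-1},\\W_j^+\,\phi(P_{j-1}(u)),&u>v_{j-1}.\end{cases}\tag{3}$$

Each of the sequences $(W_j^-)$ and $(W_j^+)$ is i.i.d. With $z=1-2p$,

$$-\mathbb E\ln W_j^\pm=\sum_{k\ge1}\frac{z^{2k}}{2k}\ \ge\ \sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}=I.\tag{4}$$

Let $\kappa:=\mathbb E\sqrt{W_j^\pm}<1$. By Eq. 3, $\mathbb E\phi(P_s(u))\le\mathbb E\sqrt{\phi(P_s(u))}\le\kappa^s$. Integration over $u$ yields $\mathbb E|v_s-V|\le\kappa^s$.

Given the first $t$ responses, $U_t:=P_t(V)$ is uniform. In the coordinate $P_t$, the rest of the run is PBA with a uniform prior and root $U_t$. Therefore

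$$\mathbb E|P_t(v_{t+s})-U_t|\le\kappa^s.\tag{5}$$

**Step 2: Location of the medians.** Fix $\eta>0$ and put $s=\lceil4\eta n/\ln(1/\kappa)\rceil$. Let $\mathcal E$ be the event that the following hold for all $0\le t\le n$:

- (a) $\phi(V)>e^{-\eta n}$ and $|U_t-1/2|>e^{-\eta n}$;
- (b) $|\ln f_t(V)-tI|\le\eta n$;
- (c) $|P_t(v_{t+s})-U_t|<e^{-3\eta n}$;
- (d) $\prod_{t<j\le n}W_j^\pm\le e^{-(n-t)I+\eta n}$ for both signs.

The probability of $\mathcal E^c$ is exponentially small in $n$, with constants that depend only on $p$ and $\eta$. For (a), use uniformity. For (b), apply Hoeffding's inequality to $\ln f_t(V)$, which is a sum of bounded i.i.d. terms with mean $I$. For (c), use Eq. 5 and Markov's inequality. For (d), use Eq. 4 and Hoeffding's inequality.

Assume $\mathcal E$ and fix $t\le n$. Let $S$ be the closed interval with center $V$ and radius $e^{-tI-2\eta n}$. By (a), $S\subset[0,1]$.

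Suppose that $j\le t$ and that $f_j$ is constant on $S$. By (b), $P_j(S)$ lies within $e^{-\eta n}$ of $U_j$, so by (a) it does not contain $1/2$. Then $v_j\notin S$, and $f_{j+1}$ is also constant on $S$. By induction, $f_t$ is constant on $S$.

Now (b) shows that $P_t(S)$ contains every point within $e^{-3\eta n}$ of $U_t$. By (c), $v_{t+s}\in S$. It follows that

$$|v_j-V|\le e^{-(j-s)I},\qquad0\le j\le n,\tag{6}$$

the case $j<s$ being trivial.

**Step 3: An envelope for the posterior.** Continue to assume $\mathcal E$. For $u\in[0,1]$, let $d(u):=\max(|u-V|,e^{-nI})$. Let $t$ be the least nonnegative integer with $e^{-(t-s)I}<d(u)$, or $t=n$ if that integer exceeds $n$. In both cases

$$e^{tI}\le e^{(s+1)I}/d(u).\tag{7}$$

If $t<n$, then $d(u)=|u-V|$, and Eq. 6 places $v_t,\dots,v_n$ on one side of $u$. Hence Eq. 3, (d) and Eq. 7 give

$$\phi(P_n(u))\le\phi(P_t(u))\,e^{-(n-t)I+\eta n}\le\phi(P_t(u))\,\frac{e^{-nI+\eta n+(s+1)I}}{d(u)}.$$

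This also holds when $t=n$.

We next compare $\phi(P_t(u))$ with $\phi(u)$. If $\phi(u)\ge e^{-\eta n}/2$, then $\phi(P_t(u))\le e^{\eta n}\phi(u)$. Otherwise (a) gives $d(u)\ge e^{-\eta n}/2$. In that case Eq. 7 gives $t\le s+1+(\eta n+\ln2)/I$, while Eq. 3 gives $\phi(P_t(u))\le2^t\phi(u)$.

So there is a constant $B$, depending only on $p$, such that on $\mathcal E$

$$D_n\le Be^{B\eta n-nI}\int_{\mathbb R}\frac{\phi(F(x))}{d(F(x))}\,dx.$$

Since $V$ is uniform, $\mathbb E[1/d(u)]\le2+2nI$ for every $u$. By Eq. 1 and Markov's inequality, the integral exceeds $D_0e^{\eta n}$ with probability at most $(2+2nI)e^{-\eta n}$.

Choose $\eta$ with $(B+1)\eta<\gamma I$. This proves the claim for all $n$ above a constant depending on $p$ and $\gamma$. Enlarging $K$ covers the remaining $n$. $\square$

**Proof of Proposition 2.**

Write $\lambda_i=\lambda(x_i)$, and let $\operatorname{Ent}$ denote Shannon entropy. We may assume that every $\sigma_i$ is positive. We use the following fact.

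$(\ast)$ If $R$ is integer-valued and $\mathbb P(|R|>1+u)\le12/u$ for all $u>0$, then $\operatorname{Ent}(R)\le C$.

Indeed, comparison with the distribution proportional to $(1+|k|)^{-2}$ gives $\operatorname{Ent}(R)\le C+2\mathbb E\ln(1+|R|)$.

Take $M$ independent copies of the boundary together with its data. Denote them by $g_a$, $\mathcal D_i^a$ and $y_i^a$, and write $\mathbf D_i=(\mathcal D_i^a)_{a\le M}$. Form $\Phi$ and $\Psi$ from these copies, and let

$$Q_i:=\lfloor\Phi(x_i)/\lambda_i\rfloor.$$

**Step 1: The joint entropy is small.** By Eq. 2 and Markov's inequality, $(\ast)$ applies to $Q_i-\lfloor\Psi(x_i)/\lambda_i\rfloor$. Since $\operatorname{Ent}(\Psi)\le h$,

$$\operatorname{Ent}(Q_1,\dots,Q_m)\le h+Cm.\tag{8}$$

**Step 2: The data $\mathbf D_i$ almost determine $Q_i$.** Let $\xi_1,\dots,\xi_M$ be i.i.d. copies of a symmetric variable $\xi$. Truncation and Chebyshev's inequality give

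$$\mathbb P\Big(\Big|\sum_a\frac{\xi_a}a\Big|>u\Big)\le\sum_a\mathbb P(|\xi|>au)+\sum_a\frac{\mathbb E[\xi^2\mathbb 1_{|\xi|\le au}]}{a^2u^2}\le\frac{3\,\mathbb E|\xi|}u.\tag{9}$$

Here we used $\sum_{a\ge z}a^{-2}\le2/z$ for $z>0$.

Let $\Xi=\sum_a(g_a(x_i)-y_i^a)/a$, let $c_i$ be a median of $\Xi$, and let $\Xi'$ be an independent copy. Symmetrization and Eq. 9 give

$$\mathbb P(|\Xi-c_i|>u\lambda_i)\le2\,\mathbb P(|\Xi-\Xi'|>u\lambda_i)\le12/u.$$

Define $\widehat Q_i:=\lfloor(c_i+\sum_ay_i^a/a)/\lambda_i\rfloor$. This is a function of $\mathbf D_i$, and by $(\ast)$,

$$\operatorname{Ent}(Q_i-\widehat Q_i)\le C.\tag{10}$$

**Step 3: The data $\mathbf D_{i-1}$ leave $Q_i$ uncertain.** The inequality of Esseen (1968) states that every real random variable $S$ and every $\ell>0$ satisfy

$$\sup_z\mathbb P(z\le S\le z+\ell)\le C\ell\int_{-1/\ell}^{1/\ell}|\mathbb Ee^{\mathrm i\omega S}|\,d\omega.$$

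Given $\mathbf D_{i-1}$, the variables $g_a(x_i)$ are independent. Their conditional characteristic functions $\chi_a$ depend only on $\mathcal D_{i-1}^a$, so the $\chi_a$ are i.i.d. random functions.

Let $\Delta$ be the difference of two conditionally independent copies of $g(x_i)$ given $\mathcal D_{i-1}$. Then $|\Delta|\le1$ and $\mathbb E|\chi_a(\omega)|^2=\mathbb E\cos(\omega\Delta)$. Jensen's inequality gives $\mathbb E|\Delta|\ge\sigma_i$. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E\prod_a|\chi_a(\omega/a)|\le\exp\Big(-\frac12\,\mathbb E\sum_{a=1}^M\big(1-\cos(\omega\Delta/a)\big)\Big).$$

For $0<z\le M$, the interval $[z/3,z]$ contains at least $2z/3-1$ integers $a$. Each of them has $1-\cos(z/a)\ge0.45$, so

$$\sum_{a=1}^M\big(1-\cos(z/a)\big)\ge0.3z-0.45.$$

If $|\omega|\le1/\lambda_i$, then $|\omega\Delta|\le1/\delta\le M$. Applying Esseen's inequality conditionally, we obtain

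$$\mathbb E\max_q\mathbb P(Q_i=q\mid\mathbf D_{i-1})\le C\lambda_i\int_{\mathbb R}e^{-0.15\,\sigma_i|\omega|}\,d\omega\le\frac{C\lambda_i}{\sigma_i}.$$

Entropy is at least minus the logarithm of the largest probability. Jensen's inequality therefore gives

$$\operatorname{Ent}(Q_i\mid\mathbf D_{i-1})\ge\ln(\sigma_i/\lambda_i)-C.\tag{11}$$

**Step 4: The chain rule.** The variables $\widehat Q_1,\dots,\widehat Q_{i-1}$ are functions of $\mathbf D_{i-1}$. By Eqs. 10 and 11,

$$\operatorname{Ent}(\widehat Q_1,\dots,\widehat Q_m)\ge\sum_i\operatorname{Ent}(\widehat Q_i\mid\mathbf D_{i-1})\ge\sum_i\ln(\sigma_i/\lambda_i)-Cm.$$

By Eqs. 8 and 10, the left side is at most $h+Cm$. $\square$

## 3. Consequences and Sharpness

**Exact asymptotics.** When the entropy grows slowly, the two sides of Theorem 1 agree.

**Corollary 1.** *Let $\mathcal G$ be convex. If $H(\varepsilon)\to\infty$ and $H(\varepsilon/\ln(1/\varepsilon))\sim H(\varepsilon)$ as $\varepsilon\to0$, then*

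$$N(\varepsilon)\sim H(\varepsilon)/I_p.$$

*Proof.* Fix $\gamma$. Monotonicity and at most two applications of the hypothesis show that $H(2\varepsilon/\gamma)$ and $H(c\varepsilon/\ln(2/\varepsilon))$ are both asymptotic to $H(\varepsilon)$. Now let $\gamma\to0$. $\square$

A convex class of dimension $k\ge1$ thus has $N(\varepsilon)\sim k\ln(1/\varepsilon)/I_p$. An infinite-dimensional convex class contains simplices of every dimension, so $N(\varepsilon)/\ln(1/\varepsilon)\to\infty$. Among convex classes, exponential convergence therefore holds exactly in finite dimension.

For an infinite-dimensional example, take the analytic boundaries $g(x)=\frac12+\sum_{k\ge1}\theta_k\cos(\pi kx)$ on $[0,1]$, with $|\theta_k|\le c_0e^{-\rho k}$ and $c_0$ small. Quantizing the coefficients gives $H(\varepsilon)\sim\ln^2(1/\varepsilon)/(2\rho)$; the lower estimate uses $|\theta_k-\theta_k'|\le2\|g-g'\|$. Hence

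$$N(\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{2\rho I_p}.$$

**Polynomial rates.** For larger classes we obtain a bound on the expected error under a hard budget. The proof is in Subsection A.2.

**Corollary 2.** *If $\mathcal G$ is convex and $H(\varepsilon)=O(\varepsilon^{-1/r})$ for some $r>0$, then some learner makes at most $n$ queries and satisfies*

$$\sup_{g\in\mathcal G}\mathbb E_g\|\widehat g-g\|=O(n^{-r}\ln n).$$

When $H(\varepsilon)\asymp\varepsilon^{-1/r}$, Theorem 1 shows that no learner improves on the order $n^{-r}$. On $[0,1]^{d-1}$, known entropy bounds give these exponents.

| Boundaries | $r$ | Entropy bound |
|---|---|---|
| $\alpha$-Hölder functions | $\frac{\alpha}{d-1}$ | Kolmogorov & Tikhomirov (1959) |
| Convex functions | $\frac2{d-1}$ | Guntuboyina & Sen (2013) |
| Shallow ReLU networks of bounded variation norm | $\frac12+\frac3{2(d-1)}$ | Siegel & Xu (2024) |

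The first row improves the rate $(\ln n/n)^{\alpha/(d-1)}$ of Castro & Nowak (2008) and Wang et al. (2026) when $\alpha>d-1$.

**Sharpness.** Convexity cannot be omitted. Indicators of subintervals of $[0,1]$ have entropy $O(\ln(1/\varepsilon))$, but detecting an interval of length $10\varepsilon$ takes order $1/\varepsilon$ queries. The logarithm cannot be omitted either.

**Theorem 2.** *There are arbitrarily small $\varepsilon$ and, for each of them, a convex class such that, with $L=\ln(2/\varepsilon)$ and a universal constant $C$,*

$$N(\varepsilon)>L\cdot H\!\left(\frac{C\varepsilon\ln L}{L}\right).$$

*This remains true if each query reveals $g(x)$ exactly.*

Thus the factor $L$ in Theorem 1 cannot be replaced by $o(L/\ln L)$, even if $L$ times as many queries are allowed. The construction is in Subsection A.3.

## 4. Conclusion and Further Remarks

For convex classes of boundaries, the cost of noisy label queries is metric entropy divided by channel capacity, up to a logarithmic loss in accuracy that is unavoidable in general.

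Several questions remain. Theorems 1 and 2 differ by a factor of $\ln\ln(1/\varepsilon)$ in the accuracy. For polynomial entropy, the logarithmic loss hides the leading constant. Our learner is a finite mixture of copies of Algorithm 1 whose priors come from a minimax argument, and we make no claim about its running time. Finally, the analysis assumes that the flip probability is known and equal to $p$ everywhere.

## A. Missing Proofs

### A.1. Proof of Theorem 1

**Lower bound.** Take a maximal subset of $\mathcal G$ whose pairwise distances exceed $2\varepsilon/\gamma$. It has at least $e^{H(2\varepsilon/\gamma)}$ elements. Let $g$ be uniform on this set.

If a learner has expected error at most $\varepsilon$, then by Markov's inequality the element nearest to $\widehat g$ is $g$ with probability at least $1-\gamma$. By Fano's inequality, the mutual information between $g$ and the transcript is at least $(1-\gamma)H(2\varepsilon/\gamma)-\ln2$.

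Condition on the learner's random seed. The event $\{\tau\ge j\}$ is determined by the earlier responses, and on that event response $j$ adds at most $I_p$ nats. The mutual information is therefore at most $I_p\,\mathbb E\tau$.

**Upper bound.** Let $A>e^{C_0}$ be a constant depending on $p$ and $\gamma$, to be chosen in Step 1. Put $\delta=\varepsilon/(12A)$, and define $\Lambda$ and $h$ as in Subsection 2.3. Since $\Lambda\le1+\ln\lceil12A/\varepsilon\rceil$, we have $h\le H(c\varepsilon/\ln(2/\varepsilon))$ for some $c=c(p,\gamma)>0$.

If $h=0$, the center of a single covering ball is accurate enough. Otherwise put

$$n_0:=\frac{(1+\gamma/2)h}{I_p},\qquad\beta:=\frac{\gamma^2h}{6I_p},\qquad\bar m:=\frac h{\ln A-C_0}.$$

**Step 1: A guarantee for each prior.** Run Algorithm 1 with a finitely supported prior $\pi$, and let $g\sim\pi$. The set $B_i$ depends only on $x_1,\dots,x_{i-1}$. The whole sequence of lines can thus be drawn before any query, independently of $g$. Condition on this sequence.

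The variable $Z_i$ has a continuous law, and the search on line $i$ starts with $D_0\le\mathbb E|Z_i|\le2\sigma_i$. Let $\tau_i$ be its number of queries, and set

$$b_i:=\frac{\ln(2\sigma_i/\lambda(x_i))}{(1-\gamma/10)I_p}.$$

Proposition 1, with $\gamma/10$ in place of $\gamma$, gives $\mathbb P(\tau_i>n)\le Ke^{-n/K}$ for all integers $n\ge b_i$. Hence $\mathbb E(\tau_i-b_i)_+\le K'$ for some $K'=K'(p,\gamma)$.

The estimate $y_i=\widehat g_{i-1}(x_i)+X_{\tau_i+1}-\zeta_i$ satisfies

$$\mathbb E|y_i-g(x_i)|=\mathbb E|X_{\tau_i+1}-Z_i|=\mathbb ED_{\tau_i}\le\lambda(x_i).$$

Proposition 2 therefore applies to every initial segment of the lines. Since $\sigma_i>A\lambda(x_i)$, the algorithm stops after $m\le\bar m$ lines, and

$$\sum_{i=1}^mb_i\le\frac{h+(C_0+1)\bar m}{(1-\gamma/10)I_p}.$$

Choose $A$ so large that the right side is at most $n_0$ and that $K'\bar m\le\beta$. Both conditions are independent of $h$. Then

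$$\mathbb E(\tau-n_0)_+\le\sum_i\mathbb E(\tau_i-b_i)_+\le\beta.$$

At termination, Eq. 2 and the bound $s_{m+1}\le1$ give

$$\mathbb E\|\widehat g_m-g\|=\|s_{m+1}\|\le A\|\lambda\|+\mu(B_{m+1})\le(2A+1)\delta.$$

These bounds hold for every sequence of lines, so they also hold unconditionally.

Let $\bar n=\lceil(n_0+\beta)/\delta\rceil$. Modify the algorithm so that it stops and returns a fixed element of $\mathcal G$ if it would exceed $\bar n$ queries. This adds at most $\delta$ to the expected error, which remains at most $4A\delta=\varepsilon/3$. Call the resulting learner $\mathcal A_\pi$, and define

$$R(\mathcal A,g):=\mathbb E_g\left[\frac{(\tau-n_0)_+}\beta+\frac{3\|\widehat g-g\|}\varepsilon\right].$$

We have shown that

$$\mathbb E_{g\sim\pi}R(\mathcal A_\pi,g)\le2.\tag{12}$$

**Step 2: Continuity in the boundary.** All response sequences have positive likelihood, so $\mathcal A_\pi$ can be run on any boundary. Run it on $g$ and $g'$ with the same lines, the same shifts $\zeta_i$ and the same flips.

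Suppose that the two runs agree before line $i$. Given the past and the lines, each height queried on line $i$ has the form $t-\zeta_i$, where $t$ belongs to a fixed set of at most $2^{\bar n}$ numbers. The runs can separate only if such a height falls between $g(x_i)$ and $g'(x_i)$.

The density of $\zeta_i$ is at most $1/\delta$. So is the conditional density of $x_i$ with respect to $\mu$. The runs therefore differ with probability at most

$$\bar m\,2^{\bar n}\delta^{-2}\|g-g'\|.$$

The expression inside $R$ is bounded by $\bar n/\beta+3/\varepsilon$. Hence $g\mapsto R(\mathcal A_\pi,g)$ is Lipschitz, with a constant that does not depend on $\pi$.

We can thus choose a finite set $T\subset\mathcal G$ with the following property. Every $g\in\mathcal G$ has a $g'\in T$ such that $R(\mathcal A_\pi,g)\le R(\mathcal A_\pi,g')+1/2$ for all $\pi$.

**Step 3: Removing the prior.** Consider the convex hull of the vectors $(R(\mathcal A_\pi,g'))_{g'\in T}$, as $\pi$ ranges over priors on $T$. Suppose that it missed $(-\infty,5/2]^T$. A separating hyperplane would then give a prior on $T$ under which every one of these vectors has mean at least $5/2$. This contradicts Eq. 12.

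Some finite mixture $\mathcal A$ of the learners $\mathcal A_\pi$ therefore has $R(\mathcal A,\cdot)\le5/2$ on $T$. By Step 2, $R(\mathcal A,g)\le3$ for all $g\in\mathcal G$. Consequently

$$\mathbb E_g\|\widehat g-g\|\le\varepsilon,\qquad\mathbb E_g(\tau-n_0)_+\le\frac{\gamma^2h}{2I_p}.$$

The second inequality gives $\mathbb E_g\tau\le(1+\gamma)h/I_p$. By Markov's inequality, it also gives $\mathbb P_g(\tau>(1+\gamma)h/I_p)\le\gamma$. $\square$

### A.2. Proof of Corollary 2

Fix $\varepsilon\in(0,1)$, and clip all estimates to $[0,1]$. For $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$, apply Theorem 1 with accuracy $2^j\varepsilon/10$ and $\gamma=1/10$, imposing its upper bound as a hard budget. The result is within $2^j\varepsilon$ of $g$ with probability at least $0.8$.

Repeat this $O(j+1)$ times. Let $\widehat g^{\,j}$ be an output that lies within $2^{j+1}\varepsilon$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, $\|\widehat g^{\,j}-g\|\le3\cdot2^j\varepsilon$ with probability at least $1-4^{-j}$. In that case we say that level $j$ succeeds.

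Return $\widehat g^{\,j}$ for the least $j$ such that $\|\widehat g^{\,j}-\widehat g^{\,l}\|\le6\cdot2^l\varepsilon$ for all $l>j$. If all levels $l\ge j_0$ succeed, then $j_0$ passes this test, and the error is at most $9\cdot2^{j_0}\varepsilon$. This event fails with probability at most $2\cdot4^{-j_0}$, so the expected error is $O(\varepsilon)$.

The number of queries is always at most a constant times

$$\sum_j(j+1)\left(\frac{\ln(20/\varepsilon)}{2^j\varepsilon}\right)^{1/r}=O\!\left(\Big(\frac{\ln(2/\varepsilon)}\varepsilon\Big)^{1/r}\right).$$

For large $n$, take $\varepsilon$ to be a sufficiently large multiple of $n^{-r}\ln n$. $\square$

### A.3. Proof of Theorem 2

Fix a large integer $J$. Put $k_j=J^j$ for $1\le j\le J$, and $\varepsilon=1/(10k_J)$. Then $L\asymp J\ln J$ and $L/\ln L\asymp J$. We let an integer $n$ tend to infinity with $J$ fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit.

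**Step 1: The class.** Build a forest with two roots at level $J+1$ and leaves at level $1$. Each node at level $j+1$ has $\lceil(ek_j)^{3n/k_j}\rceil$ children. For large $n$, the number $T_j$ of nodes at level $j$ satisfies

$$\ln(1+T_j)\le CnJ^2/k_j.\tag{13}$$

Let $\Omega=\{1,\dots,n^2\}$. Give each node $w$ at level $j\le J$ a row $\xi_w\in\{0,1\}^\Omega$ with independent Bernoulli$(1/k_j)$ entries. With probability tending to one, the following two properties hold uniformly.

(i) For distinct nodes $w,w'$ at level $j$, the average of $\xi_w$ over $\Omega$ is $1/k_j+o(1)$, and the average of $\xi_w\xi_{w'}$ is $1/k_j^2+o(1)$.

(ii) Take a node at level $j+1$ and a pattern that prescribes at most $n$ entries, of which at most $2n/k_j$ are ones. The fraction of its children whose rows match the pattern is at least $1-o(1)$ times the Bernoulli$(1/k_j)$ probability of the pattern.

Property (i) follows from Hoeffding's inequality and a union bound over $e^{O(n)}$ pairs. For (ii), each such pattern has probability at least $(ek_j)^{-2n/k_j}$, so the expected number of matches is at least $(ek_j)^{n/k_j}$. The Chernoff bound with relative error $1/n$ gives a doubly exponentially small failure probability, and there are only $e^{O(n\ln n)}$ pairs of a node and a pattern.

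Fix rows satisfying (i) and (ii). Let $\mathcal X=\{1,\dots,J\}\times\Omega$ with the uniform measure. For a leaf $z$ whose ancestor at level $j$ is $z_j$, define

$$g_z(j,\omega):=\frac{k_j}{k_J}\,\xi_{z_j}(\omega)\in[0,1].$$

Let $\mathcal G$ be the convex hull of these functions.

**Step 2: Learning is expensive.** By (i), leaves $z,z'$ under different roots satisfy

$$\|g_z-g_{z'}\|\ge\frac{2-2/J-o(1)}{k_J}>10\varepsilon.$$

Suppose that $N(\varepsilon)<n/10$. By Markov's inequality, some learner then stops within $n$ queries and has error below $5\varepsilon$, with probability at least $0.7$. Truncated at $n$ queries, it identifies the root of a uniformly random leaf $z$ with probability at least $0.7$.

Now replace the rows of $g_z$ by fresh independent Bernoulli rows, one level at a time, starting from level $1$. At the replacement of level $j$, condition on $z_{j+1}$, on the fresh rows below level $j$, and on the learner's seed and the noise.

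The learner is then a decision tree of depth at most $n$ in the entries of row $j$, even if it sees exact values. Before the replacement, that row belongs to a uniformly random child of $z_{j+1}$. After it, the row is fresh, and with probability $1-o(1)$ the learner sees at most $2n/k_j$ ones in it. By (ii), the replacement changes the joint law of the root and the transcript by $o(1)$ in total variation.

After $J$ replacements, the transcript is independent of the root. The original success probability is therefore at most $1/2+o(1)$, a contradiction. Hence $N(\varepsilon)\ge n/10$ for large $n$.

**Step 3: The entropy is small.** Write $g\in\mathcal G$ as $\sum_z\nu(z)g_z$ for a probability vector $\nu$. Let $\nu(w)$ be the total mass of the leaves below $w$. Then

$$k_J\,g(j,\cdot)=1+\sum_{w\text{ at level }j}\nu(w)(k_j\xi_w-1).\tag{14}$$

The *load* of a node $w$ at level $j\le J$ is $k_j\nu(w)$. Call the node *light* if its load is at most $J^{-2}$, *heavy* if its load is at least $J^5$, and *medium* otherwise. We approximate $g$ by keeping only the heavy terms in Eq. 14.

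The load grows by a factor of at least $J$ from child to parent. Each path from a leaf thus contains at most $7$ medium nodes, and the masses of all medium nodes sum to at most $7$. Each level has measure $1/J$, so by (i) the medium terms contribute at most $(14+o(1))/J$ to the norm.

By (i), the sum of the light terms at level $j$ has mean square over $\Omega$ at most

$$\sum_{w\text{ light at level }j}\nu(w)^2k_j+o(1)\le J^{-2}+o(1).$$

The light terms therefore contribute at most $1/J+o(1)$. For large $n$, the approximation is within $16/(Jk_J)$ of $g$.

There are at most $k_j/J^5$ heavy nodes at level $j$. By Eq. 13, the logarithm of the number of possible sets of heavy nodes is at most

$$\sum_{j=1}^J\frac{k_j}{J^5}\cdot\frac{CnJ^2}{k_j}=\frac{Cn}{J^2}.$$

The number of heavy nodes is bounded independently of $n$. Rounding their masses, with a further error of at most $1/(Jk_J)$, therefore adds only $O(1)$ to this logarithm. For large $n$ we obtain

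$$H(170\,\varepsilon/J)\le Cn/J^2.$$

Together with Step 2, this gives $N(\varepsilon)\ge n/10>L\cdot H(170\,\varepsilon/J)$ once $J$ is large, because $L\asymp J\ln J$. Since $170/J\le C\ln L/L$ and $H$ is nonincreasing, the theorem follows. $\square$
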